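\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}

\title{Learning Deep Heavy-Tailed Networks\\ at the Optimal Rate in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy-tailed weights make a neural network compressible, and this has been used to bound generalization gaps. Such bounds do not say what test error can be reached, or whether an efficient algorithm reaches it. In this work, both questions are answered for wide, fully connected sigmoidal networks of any fixed depth on Gaussian inputs, whose weight rows are normalized vectors of i.i.d.\ power-law entries. If the lightest tail among the layers has index $\alpha<2$, a polynomial-time algorithm learns the network from $m$ examples with noise variance $\sigma^2$ to squared error $(\sigma^2/m)^{1-\alpha/2}+m^{1-2/\alpha}$, up to logarithmic factors. A matching lower bound holds for all estimators. The exponents do not depend on the depth. If $\alpha\ge2$, no sample size independent of the width gives a nontrivial error. The algorithm is \emph{agnostic}: it competes with the best approximation of an arbitrary bounded target by a compressible tree network, and this guarantee needs no independence among the weights.
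\end{abstract}

\section{Introduction}

The \emph{learning curve} of a statistical problem is the smallest achievable test error as a function of the sample size. For neural networks, one would like to read this curve off a measurable property of the weights, and to know that an efficient algorithm attains it. A natural candidate is the \emph{tail index}, since heavy tails are observed in both the spectra \cite{mm} and the entries \cite{fortuin} of trained weight matrices.

Shin \cite{shin} modelled the weights of a \emph{fully connected neural network} (FCNN) as i.i.d.\ power-law variables, split each matrix into sparse spikes and a bulk, and applied the compression framework of \cite{arora}. Compressibility of heavy-tailed networks was also established in \cite{barsbey,lee}. These results start from a network that has already been found. They leave open whether it can be found from data, and how the best test error depends on the tail index.

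Two other lines of research bear on these questions. The first gives algorithms for deep networks. Random Gaussian networks of fixed depth can be learned to error $\epsilon$, under any input distribution on the sphere, with time and samples $(\text{size})^{\mathrm{poly}(1/\epsilon)}$, or $(\text{size})^{\mathrm{polylog}(1/\epsilon)}$ for certain activations \cite{dsv}. The algorithm of \cite{ckm} is exponential in the number of hidden units. Tree-shaped threshold networks can be learned with membership queries \cite{hgm}, and restricted ones from random examples \cite{gmh}. The second line derives learning curves for power-law targets. It covers linear models \cite{rwy}, shallow networks \cite{ren,defilippis}, and extensive-width or hierarchical teachers with power-law readouts \cite{nb,wz}. We know of no earlier result that attains the optimal curve in polynomial time for an ensemble of FCNNs of every fixed depth.

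This work proves such a result for heavy-tailed FCNNs. It borrows three ideas. Heavy-tailed matrices are locally tree-like \cite{bcc}. Read-once formulas can be reconstructed by statistical tests on a few variables at a time \cite{gks,schapire}. Gaussian integration by parts gives access to derivatives of the target \cite{jsa}. The main new ingredient is a reconstruction procedure in which each layer multiplies the total squared error by only a polylogarithmic factor, even when the target is not a tree and some reconstructed neurons are wrong. We proceed in four steps:

\begin{enumerate}
\item Define the model and recall the linear benchmark.
\item Compress a heavy-tailed FCNN into a tree network.
\item Give an agnostic algorithm for tree networks, and prove that it learns heavy-tailed FCNNs at the optimal rate.
\item Show that the behavior changes at $\alpha=2$, and discuss classification.
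\end{enumerate}

\section{Background and Problem Setup}

Our benchmark is a single linear neuron. The following result is quoted only for comparison.

\begin{theorem}[\cite{rwy}, informally stated]
Let $0<\alpha\le1$. In high-dimensional linear regression with $n$ Gaussian features, $m$ examples, noise variance $\sigma^2$ and coefficients satisfying $\sum_j|\theta_j|^\alpha\le L$, the minimax squared error is of order $L(\sigma^2\log n/m)^{1-\alpha/2}$.
\end{theorem}

Fix a depth $d\ge1$ and an activation $\phi:\R\to[-1,1]$. We assume that $\phi$ is odd, that $\phi'>0$, and that $\phi$ has a bounded holomorphic extension to a strip around $\R$. Examples are $\tanh(bz)$ and $\operatorname{erf}(bz)$ for any fixed $b>0$. The widths are $h_0=n,h_1,\dots,h_{d-1}\ge2$ and $h_d=1$, and $h=\min_{l<d}h_l$. The network is
\begin{equation}
f(\x)=\phi\big(\W^d\phi(\W^{d-1}\cdots\phi(\W^1\x))\big),\qquad \W^l\in\R^{h_l\times h_{l-1}}.
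\end{equation}
The layers are independent. To form $\W^l$, draw i.i.d.\ copies of a symmetric, almost surely nonzero variable $\xi$ with
\begin{equation}\label{tail}
c\,s^{-\alpha_l}\le\pr(|\xi|>s)\le C s^{-\alpha_l}\qquad(s\ge1),
\end{equation}
where $\alpha_l>0$, and divide each row by its Euclidean norm. This is weight normalization \cite{sk}, and it puts all tail indices on a common scale. We call $f$ a \emph{heavy-tailed FCNN of index} $\alpha=\max_l\alpha_l$.

The learner receives $m\ge3$ independent examples $(\x,y)$ with
\begin{equation}\label{data}
\x\sim\mathcal N(0,I_n),\qquad \E[y\mid\x]=f(\x),\qquad \Var(y\mid\x)\le\sigma^2\le1 .
\end{equation}
We speak of \emph{Gaussian noise} when $y-f(\x)$ is an independent $\mathcal N(0,\sigma^2)$ variable. The learner knows the model but not the weights. Its error is $\norm{\hat f-f}^2$, where norms of functions are taken in $L^2$ of the input distribution. Running times count arithmetic operations, evaluations of $\phi$ and $\phi'$, and Gaussian draws. Positive constants $c,C$ may change from line to line, and depend only on $d$, $\phi$, the tail indices and the constants in \eqref{tail}.

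\section{Compressing Heavy-Tails into Trees}

\subsection{Tree Networks}

A \emph{tree network} is a rooted tree whose root is on level $d$ and whose leaves, all on level $0$, are distinct input coordinates. The edge from a node $u$ to its parent has weight $w_u$. A leaf $j$ computes $a_j=x_j$. Any other node $p$ computes
\[
a_p=\phi(z_p),\qquad z_p=\sum_{u\text{ child of }p}w_ua_u,\qquad\text{where}\quad\sum_{u\text{ child of }p}w_u^2=1.
\]
The \emph{path weight} $\pi_u$ is the product of the absolute weights between $u$ and the root. Thus $\pi_u^2$ is the sum of $\pi_j^2$ over the leaves $j$ below $u$. For $L\ge2$ and $0<\alpha<2$, let $\T(\alpha,L)$ be the set of tree networks such that

\begin{itemize}
\item every non-leaf node has a \emph{spike}, that is, a child $u$ with $|w_u|\ge1/L$;
\item the leaves satisfy $\sum_j\pi_j^\alpha\le L$.
\end{itemize}

\subsection{Compressing the Network}

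A heavy-tailed FCNN is dominated by a few paths, and in a wide network these paths rarely meet after they separate. The meetings cost
\[
\epsilon_h=h^{-\min\{1,\,2-\alpha\}/\alpha}.
\]

\begin{proposition}\label{compress}
Let $f$ be a heavy-tailed FCNN of index $\alpha<2$, let $k\ge3$, and put $L=(\log k)^C$. With probability at least $1-C/\log k$, there is $g\in\T(\alpha,L)$ with at most $Lk$ edges such that
\begin{equation}\label{compressbound}
\norm{f-g}^2\le L\big(k^{1-2/\alpha}+\epsilon_h\big).
\end{equation}
\end{proposition}

The network $g$ is obtained by deleting edges of $f$ and rescaling the others. Appendix \ref{appA} contains the proof.

\section{Learning FCNNs}

We first describe the algorithm in terms of an \emph{oracle of tolerance $t$}. Given a function $\psi$ with $|\psi(\x)|\le M(1+|x_i|)(1+|x_j|)$ for some $i,j$, the oracle returns $\E[f\psi]$ to within $Mt$. It will be implemented from the examples.

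The algorithm works upward from the inputs. It maintains \emph{units}, which are tree networks of the current height on disjoint sets of inputs. A unit $u$ has an output $\hat a_u$, a \emph{marked input} $j$, a derivative $\hat b_u=\partial_j\hat a_u$, and a \emph{score} $s_u>0$.

Write $\partial_i^*\psi=x_i\psi-\partial_i\psi$, so that $\E[F\,\partial_i^*\psi]=\E[\psi\,\partial_iF]$ for Lipschitz $F$ and $\psi$. For distinct units $u,v$ with marked inputs $j,i$ respectively, and a function $\chi:\R\to[0,1]$, we ask the oracle for
\begin{equation}\label{stats}
A(\chi)\approx\E\big[f\,x_j\,\hat b_v\,\chi(\hat a_v)\big],\quad
B(\chi)\approx\E\big[f\,\hat b_u\,\partial_i^*\chi(\hat a_v)\big],\quad
H(\chi)\approx\E\big[f\,x_j\,\partial_i^*\chi(\hat a_v)\big].
\end{equation}
We use $\chi=1$ and the hat functions $\chi_r(a)=\max\{0,1-|a/\delta-r|\}$, for integers $|r|\le\lceil1/\delta\rceil$. For a functional $F$, put $|F|_1=\sum_r|F(\chi_r)|$. The ordered pair $(u,v)$ \emph{passes} if $A(1),B(1)>0$ and
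\begin{equation}\label{test}
|H|_1\ge\mu_1s_u,\qquad \left|\frac{A}{A(1)}-\frac{B}{B(1)}\right|_1\le\mu_2 .
\end{equation}
The first condition asks that the units interact. The second asks that the derivatives of the target with respect to the two units be proportional, as they are for siblings. The parameters $\mu_1,\mu_2,\delta$ are fixed negative powers of $L$, chosen in Lemma \ref{testlemma}.

\begin{algorithm}[ht]
\caption{Tree Reconstruction $(t,L)$}\label{alg}
\begin{algorithmic}[1]
\State Obtain $\hat c_j\approx\E[fx_j]$ for all $j$. If $\hat c_j<0$, use $-x_j$ in place of $x_j$ from now on.
\State For each $j$ with $|\hat c_j|\ge2t$, create a unit with output $x_j$, marked input $j$ and score $|\hat c_j|$.
\For{$l=1,\dots,d$}
\State Order the units by decreasing score, breaking ties arbitrarily.
\For{each unit $u$}
\If{$(u,v)$ passes for some $v$ that precedes $u$}
\State Let $u$ choose the first such $v$, and set $\lambda_u=\min\{A(1)/B(1),\ s_u/(\mu_1s_v)\}$.
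\Else
\State Let $u$ choose itself, and set $\lambda_u=1$.
\EndIf
\EndFor
\State For each $v$ that chose itself, create a unit with the marked input and score of $v$ and output
\[
\phi\Big(\sum\nolimits_u\lambda_u\hat a_u\Big/\sqrt{\sum\nolimits_u\lambda_u^2}\Big),\quad\text{summing over the units $u$ that chose $v$.}
\]
\State Discard the old units.
\EndFor
\State \Return the output of a unit of highest score, or $0$ if there is none.
\end{algorithmic}
\end{algorithm}

The full learner runs Algorithm \ref{alg} logarithmically many times. Each run uses the previous output to reduce the variance of the oracle. The number of weights that the data can resolve turns out to be about
\begin{equation}\label{k}
k=\min\big\{m,\ (m/\sigma^2)^{\alpha/2}\big\},\qquad\text{so that}\qquad
k^{1-2/\alpha}=\max\big\{m^{1-2/\alpha},\ (\sigma^2/m)^{1-\alpha/2}\big\}.
\end{equation}

\begin{theorem}[Agnostic learning]\label{agnostic}
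Let $f:\R^n\to[-1,1]$ be any measurable function, and let the examples satisfy \eqref{data}. Suppose that $\norm{f-g}^2\le\epsilon_0$ for some $g\in\T(\alpha,L)$. Given $\alpha,L,\sigma$ and $\epsilon_0$, the learner returns a function $\hat f$ such that, with probability at least $1-1/m$,
\begin{equation}
\norm{\hat f-f}^2\le(L\log mn)^C\big(\epsilon_0+k^{1-2/\alpha}\big).
\end{equation}
The output is zero or a tree network of depth $d$. The running time is $O(mn)+(L\log mn)^Cm^{O(1/\alpha)}$, where the constant in the last exponent is absolute.
\end{theorem}

Appendices \ref{appB} and \ref{appC} prove this theorem. Together with Proposition \ref{compress}, it gives the upper bound in our main result.

\begin{theorem}[The optimal rate in polynomial time]\label{main}
Let $f$ be a heavy-tailed FCNN of index $\alpha<2$, and let $k$ be as in \eqref{k}. Probabilities below are over the network, the examples and the learner.
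\begin{enumerate}
\item[(a)] For all widths, the learner runs in time $O(mn)+(\log mn)^Cm^{O(1/\alpha)}$ and, with probability at least $1-C/\log m$,
\[
\norm{\hat f-f}^2\le(\log mn)^C\big(k^{1-2/\alpha}+\epsilon_h\big).
\]
\item[(b)] Suppose that $h\ge k^{\max\{1,2-\alpha\}}(\log m)^C$, which implies $\epsilon_h\le k^{1-2/\alpha}$. Suppose also that the noise is Gaussian with $m^{-1/\alpha}\le\sigma\le1$. Then every estimator, efficient or not, satisfies with probability at least $1-C/\log m$
\[
\norm{\hat f-f}^2\ge(\log m)^{-C}\,k^{1-2/\alpha}.
\]
\end{enumerate}
\end{theorem}

The proof is completed in Appendix \ref{appD}.

\begin{remark}
Heavier tails give faster learning, and the layer with the lightest tail sets the rate. In the noisy regime the exponent $1-\alpha/2$ is that of the linear benchmark, at every depth. Counting weights above a fixed threshold favors large $\alpha$ \cite[Remark 1]{shin}. The comparison reverses when the accuracy is fixed instead.
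\end{remark}

\begin{remark}
The width condition allows many more examples than inputs. At constant noise it reads $m\le h^{2/\alpha}$ for $\alpha\ge1$, up to logarithms. For $\alpha\le1$ it includes $m\le h^2$, which for equal widths is the whole overparameterized range. The two regimes in \eqref{k} meet at $\sigma=m^{1/2-1/\alpha}$, so part (b) covers both.
\end{remark}

\begin{remark}
Theorem \ref{agnostic} makes no assumption on how the target was generated. It applies to a trained network with dependent weights whenever that network is close to $\T(\alpha,L)$. The powers of the logarithms depend on $d$, $\phi$ and $\alpha$. They come partly from a compactness argument and are not explicit.
\end{remark}

\section{Discussion and Analysis}

\subsection{The Transition at $\alpha=2$}

For $\alpha<2$ and large widths, Theorem \ref{main} reaches any fixed accuracy with $\mathrm{polylog}(n)$ examples. A single layer of index above $2$ makes polynomially many examples in $h$ necessary for any progress.

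\begin{theorem}\label{light}
Let $f$ be a heavy-tailed FCNN of index $\alpha\ge2$, observed with Gaussian noise, $\sigma>0$. Put $\Psi(h)=h^{2/\alpha-1}$ if $\alpha>2$, and $\Psi(h)=(\log h)^{-1/2}$ if $\alpha=2$. Then $\E\norm f^2\ge c$, and every estimator satisfies
\[
\E\norm{\hat f-f}^2\ge\E\norm f^2-C\sqrt{m\log(1+\sigma^{-2})\,\Psi(h)} .
\]
\end{theorem}

The proof is in Appendix \ref{appE}. For fixed $m$ and growing widths, nothing asymptotically improves on predicting zero.

\subsection{Classification with Corrupted Labels}

Let $y\in\{-1,1\}$ with $\pr(y=1\mid\x)=(1+f(\x))/2$. For $\phi=\tanh$ this is the two-class softmax model. The classifier $\operatorname{sign}\hat f$ exceeds the Bayes error by at most $\norm{\hat f-f}$. By Theorem \ref{main}(a) with $\sigma=1$, this is at most $m^{-(2-\alpha)/4}+\sqrt{\epsilon_h}$, up to logarithms.

If the labels are altered arbitrarily on a set of inputs of probability $p$, the regression function moves by at most $2\sqrt p$. Theorem \ref{agnostic} then adds only $\sqrt p$ to the bound. For $\sigma=1$ a single run of Algorithm \ref{alg} suffices, and neither $\epsilon_0$ nor $p$ needs to be known (see the end of Appendix \ref{appC}).

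\section{Conclusion and Future Work}

We have determined the learning curve of wide heavy-tailed FCNNs up to logarithms, and shown that it is attained in polynomial time at every fixed depth. Several cases remain open. The algorithm uses the known norm of each row and the analyticity of $\phi$, so unnormalized rows and ReLU activations need new ideas. For narrow networks, the term $\epsilon_h$ might be removed by reconstructing neurons that have several parents. Finally, we do not know whether gradient descent attains the same rate.

\appendix

\section{Bounding the Compression Error}\label{appA}

Let $\alpha<2$. For a row $w$ of some $\W^l$, of length $N$, write $w_{(1)}\ge w_{(2)}\ge\cdots$ for its ordered absolute entries. Put $Q=\max_r r\,w_{(r)}^\alpha$.

\begin{lemma}\label{row}
We have $\pr(Q>s)\le Ce^{-cs}$ for all $s>0$. Moreover, for every $\beta>\alpha$,
\[
\sum_u|w_u|^\beta\le\frac{\beta}{\beta-\alpha}\,Q\,w_{(1)}^{\beta-\alpha}.
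\]
\end{lemma}

\begin{proof}
Let $\xi_{(r)}$ be the ordered absolute entries before normalization, and let $1\le p\le N$ be an integer. By \eqref{tail}, for a large constant $C_1$,
\[
\pr\big(\xi_{(1)}\le(N/p)^{1/\alpha_l}\big)\le e^{-cp},\qquad
\pr\big(\xi_{(r)}>(C_1N/r)^{1/\alpha_l}\big)\le\binom Nr\Big(\frac{Cr}{C_1N}\Big)^r\le2^{-r}.
\]
Exclude the first event, and the second for all $r\ge p$. Since $w_{(r)}\le\xi_{(r)}/\xi_{(1)}$, we get $rw_{(r)}^\alpha\le rw_{(r)}^{\alpha_l}\le C_1p$ for $r\ge p$. The same bound is trivial for $r<p$. As $Q\le N$ always, the tail bound follows. The sum is at most $\int_0^\infty\min\{w_{(1)}^\alpha,Q/r\}^{\beta/\alpha}dr$, which equals the stated expression.
\end{proof}

\begin{proof}[Proof of Proposition \ref{compress}]
We may assume that $k$ is large. Put $\tau=k^{-1/\alpha}$ and $\beta=\alpha+1/\log k<2$. Then $\pi^\alpha\le C\pi^\beta$ whenever $\pi\ge\tau$. By Lemma \ref{row}, the sum $S=\sum_u|w_u|^\beta$ has $\E S^2\le C\log^2k$ for every row. Using the lemma with exponent $2$, we can also choose $\kappa_0=(C\log k)^{-1/(2-\alpha)}$ so that
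\begin{equation}\label{flat}
\pr(w_{(1)}<\kappa_0)\le k^{-4/\alpha}.
\end{equation}

\emph{The tree of paths.} Unfold the FCNN into a tree whose level-$l$ nodes are the paths $\omega$ from the output to a neuron of layer $l$. Let $w_\omega$ be the absolute weight of the last edge, and $\pi_\omega$ the product of the absolute weights. We call $\pi_\omega^2$ the \emph{mass} of $\omega$. Each level has total mass one. Summing over level $l$, define
\[
T_l=\sum_\omega\pi_\omega^\beta,\qquad
Y_l=\sum_{\omega\ne\omega'\text{ with the same endpoint}}\pi_\omega^\beta\pi_{\omega'}^\beta .
\]
Condition on $\W^{l+1},\dots,\W^d$. The rows of $\W^l$ are independent and have exchangeable entries. Hence
\[
\E T_{l-1}^2\le T_l^2\,\E S^2,\qquad \E Y_{l-1}\le T_l^2(\E S)^2/h+Y_l\,\E S .
\]
The last two terms come from pairs of paths that visit different neurons, or the same neuron, in layer $l$. Since $T_d=1$ and $Y_d=0$, Markov's inequality gives, with probability $1-C/\log k$,
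\[
T_l\le(\log k)^C,\qquad Y_l\le(\log k)^C/h\qquad\text{for all }l.
\]

\emph{Deleting paths.} We delete three kinds of nodes, each with all the leaves below it.

First, delete the leaves with $\pi_\omega<\tau$. Their mass is at most $T_0\tau^{2-\beta}\le CT_0k^{1-2/\alpha}$.

Second, delete the non-leaf nodes whose endpoint has a row with $w_{(1)}<\kappa_0$. That row is independent of $\pi_\omega$. By \eqref{flat} and Markov's inequality, their mass is at most $k^{-2/\alpha}$ with probability $1-C/k$.

Third, delete each $\omega$ with $\pi_\omega\ge\tau$ whose endpoint is shared by another path of at least the same weight. On level $l$, these nodes satisfy $\sum\pi_\omega^\alpha\le CT_l$ and $\sum\pi_\omega^{2\alpha}\le CY_l$. For $\alpha\le1$, their mass is at most $(CY_l)^{1/\alpha}$. For $\alpha>1$, H\"older's inequality bounds it by $(CT_l)^{2-2/\alpha}(CY_l)^{2/\alpha-1}$. Both bounds are at most $(\log k)^C\epsilon_h$.

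Next, for $l=1,\dots,d$ in turn, delete every level-$l$ node that has lost more than a fraction $\kappa_0^2/2$ of the mass of its leaves. Each step multiplies the deleted mass by at most $1+2/\kappa_0^2$. Let $\ell_\omega$ be the fraction finally lost below $\omega$. Then
\begin{equation}\label{lost}
\ell_{\rm root}\le(\log k)^C\big(k^{1-2/\alpha}+\epsilon_h\big).
\end{equation}
Later steps either delete a node entirely or leave it unchanged, so every surviving node has $\ell_\omega\le\kappa_0^2/2$. If the root is deleted, then \eqref{lost} makes \eqref{compressbound} trivial after increasing $C$, and we take any single path for $g$. Assume that the root survives.

\emph{The compressed network.} Surviving nodes have distinct endpoints. Give the edge from a surviving node $\omega$ to a child $\omega'$ its original sign and the magnitude
\[
\tilde w_{\omega'}=w_{\omega'}\sqrt{(1-\ell_{\omega'})/(1-\ell_\omega)}.
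\]
Since $\ell_\omega=\sum_{\omega'}w_{\omega'}^2\ell_{\omega'}$, the new rows have unit norm. They define a tree network $g$. The child with the largest original weight has $\tilde w_{\omega'}^2\ge\kappa_0^2-\ell_\omega\ge\kappa_0^2/2$. The surviving leaves have new path weights $\pi_\omega/\sqrt{1-\ell_{\rm root}}$, whose $\alpha$-th powers sum to at most $CT_0$. There are at most $CT_0k$ of them. Thus $g\in\T(\alpha,L)$, and it has at most $Lk$ edges.

\emph{The error.} Everything so far depended only on the magnitudes of the weights. Condition on them. Let $a_\omega$ and $\tilde a_\omega$ be the activations in $f$ and $g$, with $\tilde a_\omega=0$ at deleted nodes. We show by induction on the level that $\E\norm{a_\omega-\tilde a_\omega}^2\le C\ell_\omega$, where the expectation is over the signs. This is clear for leaves and for deleted nodes. At any other node,
\[
\sum_{\omega'}(w_{\omega'}-\tilde w_{\omega'})^2\le2-2\sum_{\omega'}w_{\omega'}^2(1-\ell_{\omega'})=2\ell_\omega .
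\]
The signs in its row are uniform and independent of each other and of the lower layers. The preactivations therefore satisfy
\[
\E\norm{z_\omega-\tilde z_\omega}^2=\sum_{\omega'}\E\norm{w_{\omega'}a_{\omega'}-\tilde w_{\omega'}\tilde a_{\omega'}}^2
\le2\sum_{\omega'}w_{\omega'}^2\,C\ell_{\omega'}+4\ell_\omega=(2C+4)\ell_\omega .
\]
As $\phi$ is Lipschitz, the induction closes. Markov's inequality at the root and \eqref{lost} give \eqref{compressbound}.
\end{proof}

\section{Recognizing Siblings}\label{appB}

We first show that a bounded analytic function which is large somewhere can be detected near the origin.

\begin{lemma}\label{analytic}
Fix $M\ge1$. Let $\Delta$ be real on $\R$, holomorphic and bounded by $M$ on $|\operatorname{Im}\zeta|<1/M$, and suppose that $\max_{[0,M]}|\Delta|\ge1/M$. Let $\nu$ be a measure on $\R$ with density at most $1$ and total mass at most $M$, and put $\nu_0=\nu([-1,1])$. Then for $0<w\le1$,
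\[
\sum_r\Big|\int\Delta(wa)\chi_r(a)\,d\nu(a)\Big|\ge c\,(w\nu_0)^K-C\delta,
\]
where $K,c,C$ depend only on $M$.
\end{lemma}

\begin{proof}
There is an integer $p=p(M)$ such that $\max_{0\le i\le p}|\Delta^{(i)}(\zeta)|\ge1/p$ for every such $\Delta$ and every $\zeta\in[-1,1]$. Otherwise, Montel's theorem would give a limit function that vanishes to infinite order at a point and still has maximum at least $1/M$ on $[0,M]$.

By Cauchy's estimates, we can split $[-1,1]$ into a bounded number of intervals, on each of which $|\Delta^{(i)}|\ge1/(2p)$ for some $i\le p$. Let $0<\epsilon<1/(2p)$, and suppose that $\{|\Delta|\le\epsilon\}$ has measure $\ell>0$ in one such interval. Then $i\ge1$, and this set contains $i+1$ points at mutual distance at least $\ell/(2i)$. Their divided difference is at most $C\epsilon\ell^{-i}$ in absolute value. It also equals $\Delta^{(i)}(\zeta)/i!$ for some $\zeta$ in the interval. Hence $\{\zeta\in[-1,1]:|\Delta(\zeta)|\le\epsilon\}$ has measure at most $C\epsilon^{1/p}$.

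Take $\epsilon=(cw\nu_0)^p$ with $c$ small. Then $|\Delta(wa)|>\epsilon$ on a subset of $[-1,1]$ of $\nu$-measure at least $\nu_0/2$. So $\int_{-1}^1|\Delta(wa)|\,d\nu\ge c(w\nu_0)^{p+1}$. Since $\Delta$ is Lipschitz,
\[
\Big|\int\Delta(wa)\chi_r\,d\nu\Big|\ge\int\big(|\Delta(wa)|-C\delta\big)\chi_r\,d\nu .
\]
The hats sum to $1$ on $[-1,1]$ and to at most $1$ elsewhere. Summing over $r$ proves the claim.
\end{proof}

Now fix a tree network $g$. Because $\phi$ is odd, the sign of a weight can be moved to the inputs below it. We therefore take all weights positive, with $a_j=\pm x_j$ at the leaves. Let $S_u$ be the set of inputs below $u$, and put $\pi_j=0$ for inputs that $g$ does not read.

The activations on one level are independent and centered, with norm at most one. Thus $\norm{z_q}\le1$ for every non-leaf node $q$. By Chebyshev's inequality and positivity of $\phi'$, any collection of at most $2d$ random variables with $\norm{Z_q}\le3$ satisfies
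\begin{equation}\label{product}
c\le\E\prod_q\phi'(Z_q)\le C .
\end{equation}
We have $\partial_jg=\pm\pi_j\prod_q\phi'(z_q)$, with the product over the ancestors of $j$. Consequently,
\begin{equation}\label{chow}
|\partial_jg|\le C\pi_j,\qquad c\pi_j\le|\E[gx_j]|\le C\pi_j,
\end{equation}
and $\E[gx_j]$ has the sign of the leaf. For a set $J$ of inputs, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{poincare}
\norm{g-\E[g\mid\x_{J^c}]}^2\le\sum_{j\in J}\norm{\partial_jg}^2\le C\sum_{j\in J}\pi_j^2 .
\end{equation}

Let $u\ne v$ be nodes on the same level. Choose leaves $j\in S_u$ and $i\in S_v$ with $a_j=x_j$ and $a_i=x_i$. Put $b_u=\partial_ja_u$ and $b_v=\partial_ia_v$. The ideal versions of \eqref{stats} are
\[
A^*(\chi)=\E[\partial_jg\;b_v\,\chi(a_v)],\qquad
B^*(\chi)=\E[\partial_ig\;b_u\,\chi(a_v)],\qquad
H^*(\chi)=\E[\partial_i\partial_jg\;\chi(a_v)].
\]

\begin{lemma}\label{ideal}
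Suppose that $\theta_u=\pi_j/\pi_u$ and $\theta_v=\pi_i/\pi_v$ are at least $\kappa>0$. For a constant $K=K(d,\phi)$, the following hold.
\begin{enumerate}
\item[(a)] $A^*(1)\ge c\kappa^2\pi_u$ and $B^*(1)\ge c\kappa^2\pi_v$. Also $|A^*|_1\le A^*(1)$ and $|B^*|_1\le B^*(1)$. Both $|\partial_i\partial_jg|$ and $|H^*|_1$ are at most $C\pi_jw_v$.
\item[(b)] If $u,v$ are siblings, then $A^*=(w_u/w_v)B^*$ and $|H^*|_1\ge\pi_jw_v\big(c(\kappa w_v)^K-C\delta\big)$.
\item[(c)] If they are not siblings, then $\big|A^*/A^*(1)-B^*/B^*(1)\big|_1\ge c(\kappa w_v)^K-C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be the parent of $v$. Replace the term $w_va_v$ in $z_p$ by a number $\zeta$, and call the resulting preactivations $z_q(\zeta)$. Let $P_u(\zeta)$ and $P_v(\zeta)$ be the products of $\phi'(z_q(\zeta))$ over the strict ancestors of $u$ and of $v$. Neither depends on the inputs in $S_v$. Define
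\[
N(\zeta)=\E[b_uP_u(\zeta)]/\theta_u,\qquad D(\zeta)=\E[b_uP_v(\zeta)]/\theta_u,\qquad \nu(E)=\E[b_v\mathbf 1\{a_v\in E\}].
\]
The chain rule and independence give
\begin{gather*}
A^*(\chi)=\pi_u\theta_u\int N(w_va)\chi(a)\,d\nu,\qquad
B^*(\chi)=\pi_v\theta_u\int D(w_va)\chi(a)\,d\nu,\\
H^*(\chi)=\pi_jw_v\int N'(w_va)\chi(a)\,d\nu .
\end{gather*}
The activation $a_v$ increases in $x_i$ with derivative $b_v$. Changing variables from $x_i$ to $a_v$ shows that $\nu$ has density at most $1$. Its total mass is at most $C$, and $\nu([-1,1])\ge c\kappa$. The last bound is immediate if $v$ is a leaf, and otherwise follows from $|a_v|\le1$ and \eqref{product}.

The number $\zeta$ affects only the path from $p$ to the root. Weights are at most one, and $|\operatorname{Im}\phi(z)|\le C|\operatorname{Im}z|$ near the real axis. Hence $P_u$ and $P_v$ are holomorphic and uniformly bounded on a strip of constant width. So are $N$ and $D$, and on a smaller strip so are all their first derivatives. Since $\partial_i\partial_jg=\pi_ub_uw_vb_vP_u'(w_va_v)$, the last claim in (a) follows. By \eqref{product}, the numbers
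\[
\bar N=A^*(1)/(\pi_u\theta_u\theta_v),\qquad \bar D=B^*(1)/(\pi_v\theta_u\theta_v)
\]
lie in $[c,C]$. Since $N$ and $D$ are positive on $\R$, this proves (a).

The function $\phi'$ is integrable and Lipschitz, so it vanishes at infinity. As $\norm{z_p(0)}\le1$,
\begin{equation}\label{decay}
D(\zeta)\le C\,\E\phi'(\zeta+z_p(0))\longrightarrow0\qquad(\zeta\to+\infty),
\end{equation}
uniformly over all tree networks.

If $u,v$ are siblings, then $N=D$, which gives the identity in (b). By \eqref{product}, $N(0)\ge c$. With \eqref{decay}, this shows that $|N'|\ge c$ somewhere in a fixed bounded interval of $[0,\infty)$. Apply Lemma \ref{analytic} to $N'$.

If they are not siblings, then $p$ is not an ancestor of $u$. For real $\zeta$, every preactivation other than $z_p$ changes by at most $2$, because $|\phi|\le1$. Thus \eqref{product} gives $N(\zeta)\ge c$ for all real $\zeta$. By \eqref{decay}, the function $\Delta=N/\bar N-D/\bar D$ is at least $c$ at a fixed positive point. The functional in (c) is $\chi\mapsto\theta_v^{-1}\int\Delta(w_va)\chi\,d\nu$, and $\theta_v\le1$. Lemma \ref{analytic} proves (c).
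\end{proof}

\section{Proof of Theorem \ref{agnostic}}\label{appC}

\begin{proposition}\label{oracle}
Let $|f|\le1$ and $g\in\T(\alpha,L)$. With any oracle of tolerance $t$, Algorithm \ref{alg} returns $\hat f$ with
\[
\norm{\hat f-f}^2\le L^C\Err,\qquad\text{where}\quad\Err=\norm{f-g}^2+t^{2-\alpha}.
\]
\end{proposition}

We prove this in the next three subsections. Write $R=f-g$, and let $X\lesssim Y$ mean $X\le L^CY$. We work in the coordinates obtained after the sign changes in the first step, with the conventions of Appendix \ref{appB}. Since $\pi_u^\alpha\le\sum_{j\in S_u}\pi_j^\alpha$, on every level
\begin{equation}\label{soft}
\sum_u\min\{\pi_u^2,t^2\}\le Lt^{2-\alpha}.
\end{equation}

\subsection{The induction hypothesis}

On level $l$, we construct a partial one-to-one matching between the units and the nodes of $g$. A matched unit and its node share the name $u$. The unit reads the inputs $\hat S_u$, and the node reads $S_u$. An input is \emph{well placed} if it lies in $\hat S_u\cap S_u$ for some matched $u$. For a small constant $c_0$, put $\kappa_l=(c_0^2/L)^l$ and $\kappa=\kappa_d$. We maintain three properties.

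\begin{enumerate}
\item[(I1)] The marked input $j$ of a matched unit $u$ lies in $S_u$ and has $a_j=x_j$. It satisfies $\pi_j\ge\kappa_l\pi_u$ and $c_0\pi_j\le s_u\le\pi_j/c_0$.
\item[(I2)] With $e_u=\norm{\hat a_u-a_u}+\norm{\hat b_u-b_u}$, we have $\sum_{u\text{ matched}}\pi_u^2e_u^2\lesssim\Err$. Here $b_u$ is the derivative of $a_u$ in the marked input.
\item[(I3)] The inputs that are not well placed satisfy $\sum_j\pi_j^2\lesssim\Err$.
\end{enumerate}

For $l=0$, match input $j$ when $|\E[gx_j]|\ge4(|\E[Rx_j]|+t)$. Its unit exists, (I1) follows from \eqref{chow}, and $e_j=0$. Every other input has $\pi_j\le C|\E[Rx_j]|+C\min\{\pi_j,t\}$. Bessel's inequality and \eqref{soft} give (I3).

Any unit $u$ with marked input $j$ has $s_u\ge2t$, and hence $s_u\le2|\E[fx_j]|\le C\pi_j+2|\E[Rx_j]|$. On every level, (I3) therefore implies
\begin{equation}\label{unmatched}
\sum_{\text{unmatched nodes }u}\pi_u^2\;+\sum_{\text{unmatched units }v}\Big(s_v^2+\sum_{j\in\hat S_v}\pi_j^2\Big)\lesssim\Err .
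\end{equation}

\subsection{Accuracy of the test}

Assume (I1)--(I3) on a level $l<d$. The sets $\hat S_u$, together with the set of unused inputs, partition the coordinates into independent blocks. Let $R_u$ and $R_{uv}$ be the components of $R$ indexed by $\{u\}$ and $\{u,v\}$ in the orthogonal Hoeffding decomposition for these blocks. Put
\[
\rho_u^2=\norm{R_u}^2+\sum_{v\ne u}\norm{R_{uv}}^2,\qquad\text{so that}\qquad\sum_u\rho_u^2\le2\norm R^2 .
\]
If $\psi$ depends only on blocks $u,v$ and integrates to zero over block $u$, then $|\E[R\psi]|\le\rho_u\norm\psi$.

For matched $u$, let $\eta_u=e_u+(\rho_u+t)/\pi_u$. By (I2) and \eqref{soft},
\begin{equation}\label{eta}
\sum_{u\text{ matched}}\pi_u^2\min\{1,\eta_u^2\}\lesssim\Err .
\end{equation}

\begin{lemma}\label{testlemma}
There are negative powers $\mu_1,\mu_2,\delta,\eta_0$ of $L$, with exponents depending only on $d$ and $\phi$, such that the following hold for distinct matched $u,v$ with $\eta_u,\eta_v\le\eta_0$.
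\begin{enumerate}
\item[(a)] If $(u,v)$ passes, then $u$ and $v$ are siblings.
\item[(b)] If they are siblings and $w_v\ge\kappa$, then $(u,v)$ passes. The number $\lambda_u$ computed from this pair satisfies $|\lambda_u-w_u/w_v|\lesssim(w_u/w_v)(\eta_u+\eta_v)$.
\end{enumerate}
Moreover, if $u$ is matched, $\eta_u\le\eta_0$, and $(u,v)$ passes for an arbitrary unit $v$, then the Hoeffding component $f_{uv}$ satisfies $\pi_u\lesssim\norm{f_{uv}}$.
\end{lemma}

\begin{proof}
For each $\chi$ in use, we claim that
\begin{equation}\label{perturb}
\frac{|A(\chi)-A^*(\chi)|+|H(\chi)-H^*(\chi)|}{\pi_u}+\frac{|B(\chi)-B^*(\chi)|}{\pi_v}\le\frac C\delta(\eta_u+\eta_v).
\end{equation}
The three query functions have norm at most $C/\delta$, and the oracle errs by at most $Ct/\delta$. The queries for $A$ and $H$ integrate to zero over block $u$, and the query for $B$ does so over block $v$. Replacing $f$ by $g$ therefore costs at most $C\rho_u/\delta$ and $C\rho_v/\delta$ respectively.

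Since $j\notin\hat S_v$ and $i\notin\hat S_u$, integration by parts turns the three expectations into
\[
\E[\partial_jg\;\hat b_v\chi(\hat a_v)],\qquad \E[\partial_ig\;\hat b_u\chi(\hat a_v)],\qquad \E[\partial_i\partial_jg\;\chi(\hat a_v)].
\]
The derivatives of $g$ here are bounded pointwise by $C\pi_u$, $C\pi_v$ and $C\pi_u$. Replacing $\hat a,\hat b$ by $a,b$ changes the remaining factors by at most $C(e_u+e_v)/\delta$ in norm. This proves \eqref{perturb}.

There are $O(1/\delta)$ hat functions. By Lemma \ref{ideal}(a) and (I1), both $|H|_1/s_u$ and the second quantity in \eqref{test} are thus within $C\eta_0/(\kappa\delta)^2$ of their ideal values, once $\eta_0$ is small.

We choose the parameters in order. By Lemma \ref{ideal}(b), there is $\mu_1\le c_0^2\kappa$ such that siblings with $w_v\ge\kappa$ have $|H^*|_1\ge2\mu_1s_u$ for all small $\delta$. By Lemma \ref{ideal}(a), $|H^*|_1\ge\mu_1s_u/2$ forces $w_v\ge c\mu_1$. By Lemma \ref{ideal}(c), there is $\mu_2$ such that non-siblings with $w_v\ge c\mu_1$ have ideal second quantity at least $2\mu_2$ for all small $\delta$. Fix $\delta$ small enough for both requirements. Finally, choose $\eta_0$ so that $C\eta_0/(\kappa\delta)^2\le\min\{\mu_1,\mu_2\}/2$. Each choice can be a fixed power of $L$.

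These choices prove (a) and the first claim of (b). For siblings, $A^*(1)/B^*(1)=w_u/w_v$, so \eqref{perturb} gives the required accuracy for $A(1)/B(1)$. By (I1), $w_u/w_v\le s_u/(c_0^2\kappa s_v)\le s_u/(\mu_1s_v)$. Taking the minimum in the algorithm therefore cannot increase the error.

For the last claim, the query for $H$ integrates to zero over each of its two blocks. Hence
\[
\mu_1c_0\kappa\pi_u\le\mu_1s_u\le|H|_1\le C(\norm{f_{uv}}+t)/\delta^2 .
\]
As $t\le\eta_0\pi_u$, the term containing $t$ is at most half of the left side.
\end{proof}

\subsection{The induction step}

Remove from the matching every $u$ with $\eta_u>\eta_0$. By \eqref{eta}, properties (I1)--(I3) and \eqref{unmatched} persist, with a larger power of $L$.

Call a matched $u$ \emph{good} if $(u,v)$ fails for every unmatched unit $v$. All other nodes and units on this level are \emph{bad}. By Lemma \ref{testlemma}, orthogonality and \eqref{poincare},
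\[
\sum_{u\text{ matched, bad}}\pi_u^2\lesssim\sum_{\substack{u\text{ matched}\\ v\text{ unmatched}}}\norm{f_{uv}}^2
\le2\norm R^2+C\sum_{v\text{ unmatched}}\ \sum_{j\in\hat S_v}\pi_j^2 .
\]
Together with \eqref{unmatched} and (I1), this gives
\begin{equation}\label{bad}
\sum_{\text{bad nodes}}\pi_u^2+\sum_{\text{bad units}}s_u^2\lesssim\Err .
\end{equation}

\emph{The new matching.} Call a node $p$ on level $l+1$ \emph{intact} if its bad children have $\sum w_u^2<\kappa^2$. By \eqref{bad}, the nodes that are not intact have $\sum\pi_p^2\lesssim\Err$.

Let $p$ be intact. Its spike has weight at least $1/L\ge\kappa$, so it is good. Let $v$ be the first matched child of $p$ in the order of the algorithm, with marked input $i$. Its score is at least that of the spike. By (I1),
\[
\pi_i\ge c_0^2\kappa_l\pi_p/L=\kappa_{l+1}\pi_p .
\]
In particular $w_v\ge\kappa$, so $v$ is good as well.

By Lemma \ref{testlemma}, $v$ chooses itself, and every good child of $p$ chooses $v$. No good child of another node chooses $v$. Match $p$ with the new unit built from $v$. Property (I1) holds by the last display. A well-placed input stays well placed if its level-$l$ node is good and has an intact parent. This gives (I3).

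\emph{The new errors.} Let $\Gamma$ be the set of good children of $p$, let $\Gamma'$ be its set of bad children, and let $\hat\Gamma$ be the set of bad units that chose $v$. Put $\lambda_u^*=w_u/w_v$ and
\[
\hat Z=\sum_{\Gamma\cup\hat\Gamma}\lambda_u\hat a_u,\qquad Z=\sum_{\Gamma\cup\Gamma'}\lambda_u^*a_u,
\]
\[
\Theta_p^2=\sum_\Gamma(\lambda_u-\lambda_u^*)^2+\sum_{\hat\Gamma}\lambda_u^2+\sum_{\Gamma'}(\lambda_u^*)^2+\sum_\Gamma(\lambda_u^*e_u)^2 .
\]
We claim that $\norm{\hat Z-Z}\le C\Theta_p$. Write
\[
\hat Z-Z=\sum_\Gamma(\lambda_u-\lambda_u^*)\hat a_u+\sum_{\hat\Gamma}\lambda_u\hat a_u-\sum_{\Gamma'}\lambda_u^*a_u+\sum_\Gamma\lambda_u^*(\hat a_u-a_u).
\]
Each of the first three sums has independent centered terms. In the fourth, split $\hat a_u-a_u$ at $\bar a_u=\E[\hat a_u\mid\x_{S_u}]$. The functions $\hat a_u-\bar a_u$ are centered and depend on the disjoint sets $\hat S_u$. The functions $\bar a_u-a_u$ are centered and depend on the disjoint sets $S_u$. Both have norm at most $e_u$, which proves the claim.

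The coefficient vectors $\lambda$ and $\lambda^*$ of $\hat Z$ and $Z$ have Euclidean norms at least one, and these norms differ by at most $\Theta_p$. Also $\norm Z\le\norm{\lambda^*}$. Hence $\hat z_p=\hat Z/\norm\lambda$ and $z_p=Z/\norm{\lambda^*}$ differ by at most $C\Theta_p$ in norm. We have
\[
\hat b_p=\phi'(\hat z_p)\,\hat b_v/\norm\lambda,\qquad b_p=\phi'(z_p)\,b_v/\norm{\lambda^*},\qquad e_v\le\Theta_p .
\]
Since $\phi$ and $\phi'$ are bounded and Lipschitz, it follows that $e_p\le C\Theta_p$.

Now use Lemma \ref{testlemma}(b) on $\Gamma\setminus\{v\}$, and the bound $\lambda_u\le s_u/(\mu_1s_v)$ on $\hat\Gamma$. Because $\pi_p\lesssim s_v\lesssim\pi_v$ and $\sum_\Gamma\pi_u^2\eta_v^2\lesssim\pi_v^2\eta_v^2$, we obtain
\[
\pi_p^2e_p^2\lesssim\sum_\Gamma\pi_u^2\eta_u^2+\sum_{\hat\Gamma}s_u^2+\sum_{\Gamma'}\pi_u^2 .
\]
Every node has one parent, and every unit makes one choice. Summing over intact $p$ and applying \eqref{eta} and \eqref{bad} proves (I2).

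\emph{The output.} If the returned unit is matched with the root, then $\norm{\hat f-g}^2\lesssim\Err$ by (I2). Otherwise, either the root is unmatched or some unmatched unit has score at least $c_0\kappa$. In both cases \eqref{unmatched} gives $1\lesssim\Err$, and the trivial bound $\norm{\hat f-f}\le2$ suffices. This proves Proposition \ref{oracle}. \qed

\subsection{Implementing the oracle}

Put $\gamma=1-\alpha/2$ and $P=(L\log mn)^{C}$ with $C$ large. Define
\[
\epsilon_*=(4P)^{2/\alpha}\big(\epsilon_0+k^{1-2/\alpha}\big),\qquad E_r=\epsilon_*^{\,1-\gamma^r}.
\]
If $\epsilon_*\ge1$, return zero. Otherwise, run $\lceil\log m\rceil$ stages, starting from $\hat f_0=0$. We show inductively that $\norm{\hat f_r-f}^2\le E_r$. This holds for $r=0$.

Algorithm \ref{alg} asks its queries in $d+1$ rounds. Give each round of each stage its own batch of $\Omega(m/\log m)$ examples. Given $\hat f_r$, answer a query using
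\[
\E[f\psi]=\E[(y-\hat f_r)\psi]+\E[\hat f_r\psi].
\]
The second term involves no labels. Estimate it from simulated Gaussian inputs, and estimate the first term from the batch.

Suppose that $|\psi|\le(1+|x_i|)(1+|x_j|)$. Split according to whether $|x_i|,|x_j|\le C\sqrt{\log m}$, and use $|f-\hat f_r|\le2$ and $E_r\ge m^{1-2/\alpha}$. This gives
\[
\E[(y-\hat f_r)^2\psi^2]\le C(\sigma^2+E_r)\log^2m .
\]
From $N\ge C\log(1/p)$ samples of variance $V$, the median-of-means estimator has error at most $C\sqrt{V\log(1/p)/N}$ with probability $1-p$. There are at most $L^Cn^2\log m$ queries in all, and $\epsilon_*<1$ ensures that the batches are large enough. With total failure probability at most $1/m$, we thus obtain in each stage an oracle with
\[
t^2=(L\log mn)^{C'}(\sigma^2+E_r)/m ,
\]
where $C'$ does not depend on the choice of $P$. By Proposition \ref{oracle}, the next output satisfies
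\begin{equation}\label{stage}
\norm{\hat f_{r+1}-f}^2\le P\big(\epsilon_0+(\sigma^2/m)^\gamma\big)+Pm^{-\gamma}E_r^\gamma .
\end{equation}
The first term is at most $\epsilon_*/4\le E_{r+1}/4$. Since $\epsilon_*^{1-\gamma}\ge4Pm^{-\gamma}$, the second is at most $\epsilon_*^{1-\gamma}E_r^\gamma/4=E_{r+1}/4$. This closes the induction. After $\lceil\log m\rceil$ stages, $E_r\le C\epsilon_*$.

For the running time, note that $t^{-2}\le m^{2/\alpha}$. By Bessel's inequality, at most $t^{-2}$ inputs become units. The empirical correlations with all $n$ inputs cost $O(mn)$ in total, and $\E[\hat f_rx_j]=0$ unless $\hat f_r$ reads $x_j$. The remaining work consists of at most $L^Ct^{-4}$ queries per stage. Each uses at most $m+t^{-2}(L\log mn)^C$ evaluations of networks of size $O(t^{-2})$. This proves Theorem \ref{agnostic}. \qed

The first stage has $E_0=1$ and does not use $\epsilon_0$. For $\sigma=1$, inequality \eqref{stage} with $r=0$ already gives the theorem.

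\section{Proof of Theorem \ref{main}}\label{appD}

We may assume that $m$ is large. Since $m^{\alpha/2}\le k\le m$, part (a) follows from Proposition \ref{compress} and Theorem \ref{agnostic}, with $L=(\log m)^C$ and $\epsilon_0=L(k^{1-2/\alpha}+\epsilon_h)$.

For (b), let $g\in\T(\alpha,L)$ be the network constructed in Appendix \ref{appA} with $m^2$ in place of $k$. Again $L=(\log m)^C$. Put $K=\lceil k(\log m)^{C_2}\rceil$. The constant $C_2$ is chosen below, and the constant in the width condition is chosen after it. In particular, $h\ge K\log m$. All exceptional events in this proof have probability $O(1/\log m)$.

\emph{Many paths have weight about $K^{-1/\alpha}$.} Choose $l$ with $\alpha_l=\alpha$. Starting at the output, follow the largest entry of each row down to a neuron of layer $l$. Its unnormalized row $\xi\in\R^N$ is independent of this choice. For $s\ge1$, truncation at $s$ and Markov's inequality give $\pr(\norm\xi>s)\le CNs^{-\alpha}$. So we may assume $\norm\xi\le(N\log m)^{1/\alpha}$.

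For small $c$, the number of entries exceeding $(cN/K)^{1/\alpha}$ in absolute value is binomial with mean at least $8K$. We may assume that it is at least $4K$. Continue from $4K$ such entries to the inputs, again following largest entries. By \eqref{flat} and a union bound, we obtain $4K$ distinct paths of weight at least
\[
p_0=K^{-1/\alpha}(\log m)^{-C}.
\]

Let $D=c_1Kp_0^2$ for a small constant $c_1$. By the width condition, the bounds \eqref{compressbound} and \eqref{lost} are both at most $D$. Hence at least $3K$ of these paths survive in $g$, where their weights can only increase. At most $K$ leaves of $g$ have path weight above $(L/K)^{1/\alpha}$. There is therefore a set $J$ of $K$ inputs, determined by the magnitudes of the weights, such that in $g$
\[
p_0\le\pi_j\le(L/K)^{1/\alpha}\qquad(j\in J).
\]

\emph{Their signs cannot be learned.} Let $\varsigma$ be uniform on $\{-1,1\}^J$. Obtain $f_\varsigma$ and $g_\varsigma$ by multiplying each $x_j$, $j\in J$, by $\varsigma_j$. Then $f_\varsigma$ has the same law as $f$. We may take it as the target, and condition on the weights of $f$. By \eqref{poincare} and $\norm{f-g}^2\le D$,
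\[
V:=\E_{\x}\Var_\varsigma f_\varsigma(\x)\le\min\{1,\ CL^{2/\alpha}K^{1-2/\alpha}\}.
\]
The examples are independent given $\varsigma$. The capacity bound for a Gaussian channel and Jensen's inequality bound their mutual information with $\varsigma$ by
\begin{equation}\label{info}
I\le\tfrac m2\log(1+V/\sigma^2).
\end{equation}
If $k=m$, then $I\le Ck\log m$, because $\sigma\ge m^{-1/\alpha}$. Otherwise $m/\sigma^2=k^{2/\alpha}$, and $I\le CK(Lk/K)^{2/\alpha}$. In both cases, $I\le K/\log m$ for large $C_2$.

Suppose that $\norm{\hat f-f_\varsigma}^2\le D$. Then $\norm{\hat f-g_\varsigma}^2\le4D$. By Bessel's inequality and \eqref{chow}, the sign of $\E[\hat fx_j]\,\E[gx_j]$ differs from $\varsigma_j$ for at most $CD/p_0^2\le K/4$ indices $j\in J$. A Hamming ball of radius $K/4$ has uniform measure at most $e^{-K/8}$. By Fano's inequality, the supposed event has probability at most
\[
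\frac{I+\log2}{K/8}=O(1/\log m).
\]
Since $D\ge k^{1-2/\alpha}(\log m)^{-C}$, the proof is complete. \qed

\section{Proof of Theorem \ref{light}}\label{appE}

Average over both the weights and the input. The random signs show that a preactivation has the same second moment as an activation of the previous layer. They also show that its fourth moment is at most $9$. The Paley--Zygmund inequality and induction on the layer give $\E\norm f^2\ge c$.

Let $\varsigma$ be uniform on $\{-1,1\}^n$, and take $f_\varsigma(\x)=f(\varsigma_1x_1,\dots,\varsigma_nx_n)$ as the target. It has the law of $f$. Reveal the weights of $f$ to the learner and condition on them. The best estimator is then the posterior mean $\bar f$, with risk $\norm f^2-\E\norm{\bar f}^2$. If $\varsigma'$ is a conditionally independent draw from the posterior, then
\[
\E\norm{\bar f}^2=\E\,\Phi(\varsigma\varsigma'),\qquad\text{where}\quad\Phi(\varsigma)=\langle f,f_\varsigma\rangle
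\]
and the product of sign vectors is taken coordinatewise.

Under the uniform measure, $\Phi$ has mean zero because $f$ is odd. Let $f^{(j)}$ be the part of $f$ that is odd in $x_j$. Flipping the $j$-th sign changes $\Phi$ by at most $2\norm{f^{(j)}}^2\le2\norm{\partial_jf}^2$. By McDiarmid's inequality, $\Phi$ is subgaussian with variance proxy $v=\sum_j\norm{\partial_jf}^4$. The Donsker--Varadhan formula, as used in \cite{xr}, bounds its mean under the joint law of $(\varsigma,\varsigma')$ by $\sqrt{2vI(\varsigma;\varsigma')}$. Data processing and \eqref{info} with $V\le1$ give
\[
\E\norm{\bar f}^2\le\sqrt{v\,m\log(1+\sigma^{-2})}.
\]
By Jensen's inequality, it remains to show that $\E v\le C\Psi(h)$.

For a neuron or input $u$, let $q_u$ be the total mass of the paths that end at $u$. Condition on the magnitudes, and take $L^4$ norms over the signs and the input. For a neuron $p$ of layer $l$, the Khintchine and Minkowski inequalities give
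\[
\norm{\partial_ja_p}_4^2\le C\sum_u(\W^l_{pu})^2\norm{\partial_ja_u}_4^2 .
\]
Hence $\norm{\partial_jf}_4^2\le Cq_j$. Writing $U_l=\sum_uq_u^2$ for the sum over layer $l$, we get $\E v\le C\,\E U_0$. Independence of the rows and exchangeability give, for a row $w$ of $\W^l$,
\[
\E U_{l-1}\le\E U_l\cdot\E\sum_uw_u^4+1/h .
\]
Choose $l$ with $\alpha_l=\alpha$. Since $U_l\le1$, it follows that $\E U_0\le\E w_{(1)}^2+d/h$.

Let $\xi\in\R^N$ be the unnormalized row, where $N\ge h$. If $\alpha>2$, then $\E\xi_{(1)}^2\le CN^{2/\alpha}$, and $\norm\xi^2\ge cN$ except with probability $C/N$. Thus $\E w_{(1)}^2\le CN^{2/\alpha-1}$.

If $\alpha=2$, then $\sum_u\min\{\xi_u^2,N\}$ has mean at least $cN\log N$ and variance at most $CN^2$. Also $\xi_{(1)}^2\le N\sqrt{\log N}$ except with probability $C/\sqrt{\log N}$. Thus $\E w_{(1)}^2\le C/\sqrt{\log N}$. In both cases $\E v\le C\Psi(h)$. \qed

\end{document}
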